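\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Rd}{{\mathbb R}^d}
\newcommand{\Zd}{{\mathbb Z}^d}
\newcommand{\W}{{\mathcal W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Closedness, $p$-frames and idempotent kernels]{Closedness, $p$-Frames and Idempotent Kernels for Localized Generators in $L^p(\Rd)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be a family of functions on $\Rd$, indexed by a relatively separated set and dominated by the translates of one function in the Wiener amalgam space. Let $V_p(\Phi)$ consist of its combinations with $p$-summable coefficients. No periodicity, linear independence or rate of decay is assumed. We prove that if $V_p(\Phi)$ is closed in $L^p$ for one $1\le p<\infty$, or if $\Phi$ is a $p$-frame for $V_p(\Phi)$ for one $1<p\le\infty$, then both properties hold for all exponents. Moreover, a single Hermitian idempotent integral operator, whose kernel has an integrable envelope, maps $L^q$ onto $V_q(\Phi)$ for every $1\le q\le\infty$. The two excluded endpoint cases fail in general and hold for uniformly equicontinuous families. This is a non-periodic counterpart of the Aldroubi--Sun--Tang theorem on shift-invariant spaces. For $1\le p<\infty$ it gives an intrinsic description of the reproducing kernel subspaces of $L^p$ in the sampling theory of Nashed and Sun. It also shows that a convolution-dominated matrix with closed range on one $\ell^p$ has a convolution-dominated Moore--Penrose inverse.
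\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Signals with finite rate of innovation are commonly modelled as superpositions of pulses with irregular positions and varying shapes \cite{sun08}. Let $\Lambda\subset\Rd$ be \emph{relatively separated}, which means that the number of its points in a unit cube is uniformly bounded. Repeated points are allowed and are counted with multiplicity. Put $Q_l=l+[0,1)^d$ for $l\in\Zd$, and let $\W$ be the Wiener amalgam space of functions $h$ with $\sum_l\sup_{Q_l}|h|<\infty$. We call a family $\Phi=\{\phi_\lambda\}_{\lambda\in\Lambda}$ of measurable functions \emph{localized} if, for some $h\in\W$,
\begin{equation}\label{loc}
|\phi_\lambda(x)|\le h(x-\lambda)\quad\text{for all }x\in\Rd,\ \lambda\in\Lambda .
\end{equation}
We call it \emph{equicontinuous} if, for some nondecreasing $\mu$ with $\mu(0+)=0$,
\begin{equation}\label{equi}
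|\phi_\lambda(x)-\phi_\lambda(y)|\le\mu(|x-y|)\quad\text{for all }x,y\in\Rd,\ \lambda\in\Lambda .
\end{equation}
Here and below $|x|$ is the maximum norm. The signal spaces generated by $\Phi$ are
\[
V_p(\Phi)=\Big\{\sum_{\lambda\in\Lambda}c(\lambda)\phi_\lambda\ \Big|\ c\in\ell^p(\Lambda)\Big\}\subset L^p(\Rd),\qquad 1\le p\le\infty .
\]
Write $\langle f,g\rangle=\int f\bar g$ and $1/p+1/p'=1$. A localized family $\Psi=\{\psi_\gamma\}$ is a \emph{$p$-frame} for a subspace $V\subset L^p$ if
\begin{equation}\label{frame}
\|f\|_p\le C_0\big\|(\langle f,\psi_\gamma\rangle)_\gamma\big\|_p\quad\text{for all }f\in V .
\end{equation}
The opposite inequality is automatic.

\bigskip
Nashed and Sun \cite{ns10} built a sampling theory from a different starting point. Their signal space is the range in $L^p$ of an integral operator $T$ with $T^2=T$, whose kernel $K$ satisfies
\begin{equation}\label{K1}
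|K(x,y)|\le h_0(x-y),\qquad h_0\in L^1,
\end{equation}
and
\begin{equation}\label{K2}
\sup_{|x'|,|y'|\le\delta}|K(x+x',y+y')-K(x,y)|\le h_\delta(x-y),\qquad\lim_{\delta\to0}\|h_\delta\|_1=0 .
\end{equation}
Their sampling inequalities, reconstruction algorithms and error estimates are all expressed through $T$. They also prove that every such range is a closed space $V_p(\Phi)$ with a localized $p$-frame \cite[Theorem A.2]{ns10}. In practice, however, one is given the pulses and not the operator. This raises the converse question: does closedness of $V_p(\Phi)$, or the $p$-frame inequality, produce the operator? For $p\ne2$ it is not even clear that a closed $V_p(\Phi)$ is complemented in $L^p$.

\bigskip
The answer is known to be positive in three situations. The first is the periodic one. If $\Phi$ consists of the integer shifts of finitely many functions in $\W$, then closedness, the $p$-frame property and the existence of dual generators are equivalent and independent of $p$. This is the theorem of Aldroubi, Sun and Tang \cite{ast01}, proved through a rank condition on the Fourier side. The second is the Hilbert space case $p=2$, where the Gram matrix has a spectral gap and Wiener's lemma applies \cite{fg05,sun08}.

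The third is that of stable generators, for which $\|c\|_p\le C\|\sum c(\lambda)\phi_\lambda\|_p$. Shin and Sun \cite[Theorem 3.1 and Corollary 3.3]{ss09} settled it for equicontinuous families. Their proof rests on the fact that a lower bound for a localized matrix does not depend on $p$; see also \cite{abk08,sj95,te10} and the later developments in \cite{bks25,gpt22}. A version for lower bounds on a subspace is given in \cite{ghor19}, where a localized projection onto the subspace is part of the hypothesis. To our knowledge, the question has remained open for redundant non-periodic families when $p\ne2$.

\bigskip
In this paper, we answer it for all localized families. In Section \ref{closed.sec} we show that closedness of $V_p(\Phi)$ for one $1\le p<\infty$ yields a Hermitian idempotent kernel satisfying \eqref{K1}, which projects $L^q$ onto $V_q(\Phi)$ for every $q$ (Theorem \ref{closed.thm}). In Section \ref{frame.sec} we reach the same conclusion when $\Phi$ is a $p$-frame for $V_p(\Phi)$ for one $1<p\le\infty$ (Theorem \ref{frame.thm}). For equicontinuous families both theorems hold for all $1\le p\le\infty$, and the kernel satisfies \eqref{K2} as well. For general localized families the two endpoint cases are false (Example \ref{endpoint.ex}). For convolution-dominated matrices we obtain a Wiener lemma in which invertibility is replaced by closed range on any one $\ell^p$ (Corollary \ref{matrix.cor}).

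\bigskip
The usual proofs for stable generators truncate the matrix and cut the coefficient sequence into pieces. For a redundant family both operations break down. Closed range can be destroyed by arbitrarily small perturbations, and nothing is known in advance about the localization of the null space. We use only similarities instead. The synthesis operator is conjugated by a weight produced by Rubio de Francia's iteration \cite{rdf84}, and a continuity argument keeps the range uniformly closed along the way.

The $p$-frame theorem for $p<2$ needs a further idea, because a function that is small in $L^2$ can be large in $L^p$. We isolate the set of positions near which $\Phi$ does not resemble a family with uniformly closed span. Away from this set the frame algorithm contracts in $L^p$. On the set we use test signals that are spread evenly over it, so that $L^2$ estimates give $L^p$ estimates.

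\bigskip
In Section \ref{rks.sec} we return to the spaces of Nashed and Sun. For $1\le p<\infty$, a closed subspace of $L^p$ belongs to their class exactly when each of its signals is a $p$-summable superposition of uniformly localized, equicontinuous pulses from the same subspace (Theorem \ref{intrinsic.thm}). The pulses may depend on the signal. We also prove a converse to \cite[Theorem A.2]{ns10} for non-Hermitian kernels (Theorem \ref{pair.thm}) and draw the consequences for sampling (Corollary \ref{sampling.cor}). The appendix contains three auxiliary lemmas and examples concerning the hypotheses.

\section{Closed spaces with localized generators}\label{closed.sec}

In this section, we show that closedness for one exponent forces the existence of an idempotent kernel. For a localized family $\Phi$ put
\[
S_\Phi c=\sum_{\lambda}c(\lambda)\phi_\lambda,\qquad S_\Phi^*f=(\langle f,\phi_\lambda\rangle)_\lambda,\qquad G_\Phi=S_\Phi^*S_\Phi .
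\]
The subscript is dropped when the family is clear. A matrix indexed by two relatively separated sets is \emph{convolution-dominated} if $|A(\gamma,\lambda)|\le h(\gamma-\lambda)$ for some $h\in\W$. We write $A^\dag$ for the Moore--Penrose inverse on $\ell^2$ and $e_\lambda$ for the unit sequences.

\begin{thm}\label{closed.thm}
Let $\Phi$ be a localized family and $1\le p\le\infty$. If $p=\infty$, assume that $\Phi$ is equicontinuous. Suppose that $V_p(\Phi)$ is closed in $L^p(\Rd)$. Then $G$ has closed range on $\ell^2$, the matrix $G^\dag$ is convolution-dominated, and the following hold for all $1\le q\le\infty$.
\begin{itemize}
\item[(i)] $T=SG^\dag S^*$ is an idempotent integral operator on $L^q$ with range $V_q(\Phi)$, so $V_q(\Phi)$ is closed. Its kernel is Hermitian and satisfies \eqref{K1}. If $\Phi$ is equicontinuous, it also satisfies \eqref{K2}.
\item[(ii)] The functions $\tilde\phi_\lambda=SG^\dag e_\lambda$ form a localized family, and
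\[
f=\sum_\lambda\langle f,\tilde\phi_\lambda\rangle\phi_\lambda=\sum_\lambda\langle f,\phi_\lambda\rangle\tilde\phi_\lambda\quad\text{for all }f\in V_q(\Phi).
\]
\item[(iii)] $\Phi$ is a $q$-frame for $V_q(\Phi)$.
\end{itemize}
\end{thm}

We first normalize the family. Suppose that each $Q_l$ contains at most $J$ points of $\Lambda$. Move them injectively to points of $J^{-1}\Zd$ in the same cube, and attach the zero function to the unused points. Then dilate by $J$ and multiply the family by a constant. These steps affect neither the hypotheses nor the conclusions of our theorems. So we may assume that $\Lambda=\Zd$ and
\begin{equation}\label{norm}
|\phi_n(x)|\le a(l-n)\quad\text{for }x\in Q_l,
\end{equation}
where $a$ is an even, strictly positive sequence with $\|a\|_1=1$. Put
\[
[f]_r(l)=\|f\|_{L^r(Q_l)},\qquad l\in\Zd .
\]
Then $[Sc]_\infty\le a*|c|$, $|S^*f|\le a*[f]_1$ and $|G(m,n)|\le(a*a)(m-n)$. In particular $S$ and $S^*$ have norm at most one for every exponent.

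Fix $a$ and $\mu$. For $r<\infty$ let $\Omega_r$ be the set of all families satisfying \eqref{norm}, and let $\Omega_\infty$ be the set of those satisfying both \eqref{norm} and \eqref{equi}. For such a family $\Psi=\{\psi_n\}$, let $\mathcal D_\Psi$ be the linear span of the functions $\chi_{Q_l}\psi_n$, $l,n\in\Zd$. These test functions detect the null space: for $c\in\ell^\infty$,
\begin{equation}\label{sep}
\langle c,S_\Psi^*g\rangle=0\ \text{ for all }g\in\mathcal D_\Psi\quad\Longleftrightarrow\quad S_\Psi c=0 .
\end{equation}
Indeed, $\int_{Q_l}|S_\Psi c|^2=\sum_n\overline{c(n)}\langle S_\Psi c,\chi_{Q_l}\psi_n\rangle$.

The \emph{reduced minimum modulus} of a bounded operator $B$ between Banach spaces is
\[
\beta(B)=\inf\{\|Bx\|\ |\ \dist(x,\ker B)=1\},
\]
with $\beta(0)=\infty$. It is positive exactly when $B$ has closed range. We write $\beta_r(\Psi)$ for the reduced minimum modulus of $S_\Psi:\ell^r\to L^r$. The proof of Theorem \ref{closed.thm} rests on two lemmas. The first is a variant of the classical estimates relating $\beta$ to the gap between null spaces, cf.\ \cite[Chapter IV]{kato}.

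\begin{lem}\label{cont.lem}
Let $B_t$, $0\le t\le1$, be nonzero bounded operators between two Banach spaces such that $t\mapsto\beta(B_t)$ is continuous. If $\beta(B_0)\ge10\eta>0$ and $\|B_t-B_0\|\le\eta$ for all $t$, then $\beta(B_1)\ge4\eta$.
\end{lem}

\begin{proof}
By continuity it suffices to show that $\beta(B_t)\ge3\eta$ implies $\beta(B_t)\ge4\eta$. Let $\dist(x,\ker B_t)=1$ and $\epsilon>0$. After subtracting an element of $\ker B_t$ we have $\|x\|\le1+\epsilon$. Every $z\in\ker B_0$ satisfies $\dist(z,\ker B_t)\le\|B_tz\|/(3\eta)\le\|z\|/3$, and hence
\[
1\le\|x-z\|+\tfrac13\|z\|\le\tfrac43\|x-z\|+\tfrac13(1+\epsilon).
\]
Thus $\dist(x,\ker B_0)\ge(2-\epsilon)/4$, and
\[
\|B_tx\|\ge\|B_0x\|-\eta\|x\|\ge10\eta(2-\epsilon)/4-\eta(1+\epsilon).
\]
Letting $\epsilon\to0$ gives $\|B_tx\|\ge4\eta$.
\end{proof}

\begin{lem}\label{weight.lem}
Let $1\le r\le\infty$ and $\eta>0$. There is a constant $C=C(a,\eta)$ with the following property. For any nonnegative $\xi,\zeta\in\ell^1(\Zd)$ there is a positive sequence $v$, with $v$ and $1/v$ bounded, such that
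\begin{equation}\label{w1}
\|v\xi\|_r\,\|\zeta/v\|_{r'}\le C\|\xi\|_2\|\zeta\|_2,
\end{equation}
and such that for every $0\le t\le1$ the matrix
\begin{equation}\label{w2}
\Big(a(m-n)\big|(v(m)/v(n))^t-1\big|\Big)_{m,n\in\Zd}
\end{equation}
has norm at most $\eta$ on $\ell^r$.
\end{lem}

\begin{proof}
Replacing $v$ by $1/v$ transposes \eqref{w2}, so the statements for $r$ and $r'$ are equivalent. If $r=2$, $\xi=0$ or $\zeta=0$, take $v=1$. We may therefore assume that $1\le r<2$ and $\|\xi\|_2=\|\zeta\|_2=1$. Put $s=1/r-1/2\in(0,1/2]$.

Choose $R$ so that $b=a\chi_{\{|n|>R\}}$ has $\tau:=\|b\|_1\le\eta/6$. Then choose $\theta>0$ with $\exp(\theta R)-1\le\eta/2$, and let $E(n)=\exp(-\theta|n|)$. For $\kappa>0$ define
\[
u=\kappa+E*\sum_{j=0}^\infty\Big(\frac b{2\tau}\Big)^{*j}*\zeta^2,\qquad v=u^s .
\]
Since convolutions commute,
\[
u\ge\zeta^2,\quad\|u-\kappa\|_1=2\|E\|_1,\quad u(m)\le\exp(\theta|m-n|)u(n),\quad b*u\le2\tau u .
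\]
Where $\zeta\ne0$ we have $\zeta/v\le\zeta^{1-2s}=\zeta^{2/r'}$, so $\|\zeta/v\|_{r'}\le1$. By H\"older's inequality,
\[
\|v\xi\|_r\le\|u-\kappa\|_1^s\|\xi\|_2+\kappa^s\|\xi\|_r\le(2\|E\|_1)^{1/2}+1
\]
when $\kappa$ is small. This proves \eqref{w1}.

The part of \eqref{w2} with $|m-n|\le R$ has norm at most $\exp(\theta R)-1\le\eta/2$. The other part is dominated by $b(m-n)+b(m-n)(u(m)/u(n))^{ts}$. Put $\vartheta=tsr\in[0,1]$. Jensen's inequality gives $b*u^\vartheta\le\tau^{1-\vartheta}(b*u)^\vartheta\le2\tau u^\vartheta$. Hence, for $c\in\ell^r$,
\[
\sum_m\Big(\sum_nb(m-n)\frac{u(m)^{ts}}{u(n)^{ts}}|c(n)|\Big)^r
\le\tau^{r-1}\sum_n|c(n)|^r\frac{(b*u^\vartheta)(n)}{u(n)^\vartheta}\le2\tau^r\|c\|_r^r .
\]
So the part with $|m-n|>R$ has norm at most $3\tau\le\eta/2$.
\end{proof}

Together the lemmas transfer closed range to the exponent two. The uniformity in the next statement will be essential in Section \ref{frame.sec}.

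\begin{prop}\label{transfer.prop}
For $1\le r\le\infty$ and $\Theta>0$ there is $\sigma>0$ such that every $\Psi\in\Omega_r$ with $\beta_r(\Psi)\ge1/\Theta$ satisfies $\beta_2(\Psi)\ge\sigma$.
\end{prop}

\begin{proof}
We may assume $S=S_\Psi\ne0$. All constants below are independent of $\Psi$. Fix a finitely supported $c$ and a function $g\in\mathcal D_\Psi$. Apply Lemma \ref{weight.lem} with
\[
\eta=1/(10\Theta),\qquad\xi=[Sc]_r,\qquad\zeta=|S^*g| .
\]
Let $v$ act on functions as multiplication by $v(l)$ on $Q_l$, and put $B_t=v^tSv^{-t}:\ell^r\to L^r$. By \eqref{norm} and \eqref{w2} we have $\|B_t-S\|\le\eta$. Since $B_t=v^{t-t'}B_{t'}v^{t'-t}$,
\[
\beta(B_t)\ge\big(\|v\|_\infty\|1/v\|_\infty\big)^{-|t-t'|}\beta(B_{t'}) .
\]
So $\beta(B_t)$ is continuous in $t$, and Lemma \ref{cont.lem} gives $\beta(B_1)\ge4\eta$.

The sequence $v^{-1}S^*g$ annihilates $\ker B_1=v\ker S$. Consequently
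\begin{align*}
|\langle c,S^*g\rangle|&\le\dist_{\ell^r}(vc,\ker B_1)\,\|v^{-1}S^*g\|_{r'}\\
&\le(4\eta)^{-1}\|v\xi\|_r\|\zeta/v\|_{r'}\le C'\,\big\|[Sc]_r\big\|_2\,\|S^*g\|_2 .
\end{align*}
The weight no longer appears in this estimate. By \eqref{sep}, $S^*\mathcal D_\Psi$ is dense in the orthogonal complement of $\ker S$ in $\ell^2$. Taking the supremum over $g$, and then using density in $c$, we get
\begin{equation}\label{mixed}
\dist_{\ell^2}(c,\ker S)\le C'\big\|[Sc]_r\big\|_2\quad\text{for all }c\in\ell^2 .
\end{equation}

It remains to change the local norm. For every $\epsilon>0$ there is $C_\epsilon$ with
\begin{equation}\label{ehrling}
\big\|[Sc]_r\big\|_2\le\epsilon\|c\|_2+C_\epsilon\|Sc\|_2 .
\end{equation}
For $r\le2$ this is trivial. For $2<r<\infty$ it follows from $[Sc]_r\le[Sc]_2^{2/r}(a*|c|)^{1-2/r}$ and Young's inequality. For $r=\infty$, divide $Q_l$ into cubes of side $\delta$ and compare $Sc$ with its means over them. This gives
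\[
[Sc]_\infty\le\delta^{-d/2}[Sc]_2+\min(2a,\mu(\delta))*|c|,
\]
and $\|\min(2a,\mu(\delta))\|_1\to0$ as $\delta\to0$. Now apply \eqref{mixed} and \eqref{ehrling}, with $\epsilon=1/(2C')$, to $c\perp\ker S$. We obtain $\|c\|_2\le2C'C_\epsilon\|Sc\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closed.thm}]
After normalization, $\Phi\in\Omega_p$ and $\beta_p(\Phi)>0$. Proposition \ref{transfer.prop} gives $\beta_2(\Phi)>0$. By Lemma \ref{wiener.lem}, $G^\dag$ is convolution-dominated. Since $G^\dag G$ is the orthogonal projection of $\ell^2$ onto $(\ker S)^\perp$, we have $SG^\dag G=S$ on $\ell^2$. By Lemma \ref{kernel.lem} this identity, which reads $TS=S$, holds on every $\ell^q$. Also $TL^q\subset V_q(\Phi)$. Hence $T$ is idempotent with range $V_q(\Phi)$, and Lemma \ref{kernel.lem} gives the properties of its kernel. The family in (ii) is localized because $G^\dag$ is convolution-dominated. The two expansions and the frame inequality all follow from $f=SG^\dag S^*f$.
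\end{proof}

\section{Localized $p$-frames}\label{frame.sec}

In this section, we show that the $p$-frame inequality alone, with no assumption of closedness, has the same consequences.

\begin{thm}\label{frame.thm}
Let $\Phi$ be a localized family and $1\le p\le\infty$. If $p=1$, assume that $\Phi$ is equicontinuous. If $\Phi$ is a $p$-frame for $V_p(\Phi)$, then $V_{p'}(\Phi)$ is closed in $L^{p'}(\Rd)$, and all conclusions of Theorem \ref{closed.thm} hold.
\end{thm}

Theorems \ref{closed.thm} and \ref{frame.thm} give the non-periodic counterpart of the theorem in \cite{ast01}.

\begin{cor}\label{ast.cor}
For a localized equicontinuous family $\Phi$ the following are equivalent.
\begin{itemize}
\item[(i)] $V_p(\Phi)$ is closed in $L^p$ for some $1\le p\le\infty$.
\item[(ii)] $\Phi$ is a $p$-frame for $V_p(\Phi)$ for some $1\le p\le\infty$.
\item[(iii)] Both properties hold for all $1\le p\le\infty$.
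\item[(iv)] There is an idempotent integral operator satisfying \eqref{K1} and \eqref{K2} whose range in $L^p$ is $V_p(\Phi)$ for all $1\le p\le\infty$.
\end{itemize}
\end{cor}

They also give the following Wiener lemma for matrices that may have both a kernel and a cokernel.

\begin{cor}\label{matrix.cor}
For a convolution-dominated matrix $A$ the following are equivalent.
\begin{itemize}
\item[(i)] $A$ has closed range on $\ell^p$ for some $1\le p\le\infty$.
\item[(ii)] For some $1\le p\le\infty$ and $C>0$, $\|Ac\|_p\le C\|A^*Ac\|_p$ for all $c\in\ell^p$.
\item[(iii)] $A$ has closed range on $\ell^2$, and $A^\dag$ is convolution-dominated.
\end{itemize}
In this case (i) and (ii) hold for every $p$.
\end{cor}

\begin{proof}
After adding zero rows and columns and rescaling as in Section \ref{closed.sec}, both index sets are $\Zd$. Take a continuous $\varphi$ supported in $(0,1)^d$ with $\|\varphi\|_2=1$, and put $\phi_n=\sum_mA(m,n)\varphi(\cdot-m)$. This family is localized and equicontinuous, $G=A^*A$, and $\|Sc\|_p=\|\varphi\|_p\|Ac\|_p$. Since $A^\dag=G^\dag A^*$, the two theorems show that each of (i) and (ii) implies (iii). Conversely, under (iii) the identities $AA^\dag A=A$ and $A=(A^\dag)^*A^*A$ hold on every $\ell^p$, and they give (i) and (ii).
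\end{proof}

\begin{rem}
Corollary \ref{matrix.cor} applies to irregular Gabor systems that need not be complete. Let the window belong to the modulation space $M^1(\Rd)$, and let the time-frequency shifts range over a relatively separated subset of ${\mathbb R}^{2d}$. Let $A$ be the matrix of coefficients of the system in a Parseval Gabor frame with Schwartz window. Then $A$ is convolution-dominated, $A^*A$ is the Gram matrix, and $\|Ac\|_p$ is equivalent to the $M^p$ norm of the signal with coefficients $c$ \cite[Chapter 12]{gr01}. So the $\ell^p$-span of the system is closed in $M^p$ for one $p$ if and only if the system is a frame for its closed span in $L^2$. The same is true of the $p$-frame inequality on that span.
\end{rem}

Two applications of the Hahn--Banach theorem prepare the proof of Theorem \ref{frame.thm}.

\begin{lem}\label{dual.lem}
Let $\Phi$ and $\Psi$ be localized, let $1\le p\le\infty$, and let $\Psi$ be a $p$-frame for $V_p(\Phi)$ with constant $C_0$. For each $y\in\ell^{p'}$ there is $y'\in\ell^{p'}$ with
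\[
\|y'\|_{p'}\le C_0\|S_\Psi y\|_{p'}\quad\text{and}\quad S_\Phi^*S_\Psi(y-y')=0 .
\]
\end{lem}

\begin{proof}
For finitely supported $c$ consider the functional $S_\Psi^*S_\Phi c\mapsto\langle S_\Phi c,S_\Psi y\rangle$. By \eqref{frame} it has norm at most $C_0\|S_\Psi y\|_{p'}$ on a subspace of $\ell^p$, or of $c_0$ if $p=\infty$. Let $y'$ represent a norm-preserving extension.
\end{proof}

\begin{lem}\label{test.lem}
Let $1<r\le\infty$ and $\Psi\in\Omega_r$. Suppose that
\begin{equation}\label{bilinear}
|\langle S_\Psi y,g\rangle|\le\Theta\|S_\Psi y\|_r\|S_\Psi^*g\|_{r'}
\end{equation}
for all finitely supported $y$ and all $g\in\mathcal D_\Psi$. Then $\beta_r(\Psi)\ge1/\Theta$.
\end{lem}

\begin{proof}
First, \eqref{bilinear} extends to all $y\in\ell^r$. For $r<\infty$ this follows by density. For $r=\infty$ put $y_L(n)=\max(1-|n|/L,0)\,y(n)$. Then $\langle S_\Psi y_L,g\rangle\to\langle S_\Psi y,g\rangle$ as $L\to\infty$, and
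\[
\|S_\Psi y_L\|_\infty\le\|S_\Psi y\|_\infty+\|y\|_\infty\sum_na(n)\min(1,|n|/L),
\]
where the sum tends to zero.

Now fix $y\in\ell^r$. The functional $S_\Psi^*g\mapsto\langle g,S_\Psi y\rangle$ extends to $\ell^{r'}$ with norm at most $\Theta\|S_\Psi y\|_r$. As $r'<\infty$, the extension is given by some $y'\in\ell^r$. By \eqref{sep}, $y-y'\in\ker S_\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frame.thm}]
Normalize $\Phi$ as in \eqref{norm}, and let $C_0$ be its constant in \eqref{frame}. By Theorem \ref{closed.thm} it is enough to prove $\beta_{p'}(\Phi)>0$.

Let $2\le p\le\infty$, and apply Lemma \ref{dual.lem} with $\Psi=\Phi$. The sequence $y-y'$ lies in $\ell^{p'}\subset\ell^2$, so $S^*S(y-y')=0$ implies $S(y-y')=0$. Hence $\beta_{p'}(\Phi)\ge1/C_0$.

From now on $1\le p<2$, so that $\Phi\in\Omega_{p'}$ by hypothesis. Put
\[
\Theta=12C_0+2,\qquad\epsilon=1/(2C_0),
\]
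and call $\Psi\in\Omega_{p'}$ \emph{good} if $\beta_{p'}(\Psi)\ge1/\Theta$. We assume that $\Phi$ is not good and derive a contradiction. Operators without a subscript belong to $\Phi$.

\medskip
\emph{Step 1. The exceptional set.}
By Proposition \ref{transfer.prop}, $\beta_2$ is bounded away from zero on the good families. By Lemma \ref{wiener.lem} we can therefore fix an integer $k\ge1$ and a positive sequence $b$ with $\|b\|_1\le\epsilon/2$ such that the function
\[
m_\Psi=S_\Psi(I-G_\Psi)^ke_0
\]
satisfies $[m_\Psi]_\infty(l)<b(l)$ for all $l$ whenever $\Psi$ is good. For every $\Psi\in\Omega_{p'}$ we have $[m_\Psi]_\infty\le\tilde b:=a*(e_0+a*a)^{*k}$. Choose $R$ with $\sum_{|l|>R}\tilde b(l)\le\epsilon/2$, and let
\[
\mathcal K=\big\{\Psi\in\Omega_{p'}\ \big|\ [m_\Psi]_{p'}(l)\ge b(l)\text{ for some }|l|\le R\big\}.
\]
No member of $\mathcal K$ is good. The translates $\Phi^{(n)}=\{\phi_{j+n}(\cdot+n)\}_{j\in\Zd}$ belong to $\Omega_{p'}$, and we set
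\[
X=\{0\}\cup\{n\in\Zd\ |\ \Phi^{(n)}\in\mathcal K\}.
\]

For $j\ge1$ put $M_j=(I-G)^{jk}S^*=S^*(I-SS^*)^{jk}$. Then $(M_1f)(n)=\langle f,m_{\Phi^{(n)}}(\cdot-n)\rangle$. For $n\notin X$, H\"older's inequality on each cube gives
\[
|(M_1f)(n)|\le\sum_{|l|\le R}b(l)[f]_p(n+l)+\sum_{|l|>R}\tilde b(l)[f]_p(n+l).
\]
Therefore
\begin{equation}\label{off}
\|\chi_{\Zd\setminus X}M_1f\|_p\le\epsilon\|f\|_p\quad\text{for all }f\in L^p .
\end{equation}
On the other hand, the spectral theorem gives
\begin{equation}\label{L2}
\|M_j\|_{L^2\to\ell^2}\le\sup_{0\le t\le1}t(1-t^2)^{jk}\le j^{-1/2}.
\end{equation}

\medskip
\emph{Step 2. Witnesses of bounded size.}
A \emph{witness} for $\Psi$ is a pair, consisting of a finitely supported sequence $y$ and a bounded compactly supported function $g$, such that
\begin{equation}\label{witness}
\re\langle S_\Psi y,g\rangle>\Theta,\qquad\|S_\Psi y\|_{p'}<1,\qquad\|S_\Psi^*g\|_p<1 .
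\end{equation}
It has \emph{size} $N$ if $y$ and $g$ are bounded by $N$ and vanish outside $[-N,N]^d$. By Lemma \ref{test.lem} and rescaling, a family $\Psi$ that is not good has a witness with $g\in\mathcal D_\Psi$.

We claim that one size $N$ serves all members of $\mathcal K$. Otherwise there are $\Psi_i\in\mathcal K$ with no witness of size $i$. Pass to a subsequence converging to some $\Psi\in\Omega_{p'}$ in the sense of Lemma \ref{compact.lem}. By dominated convergence, $G_{\Psi_i}\to G_\Psi$ entrywise and $(I-G_{\Psi_i})^ke_0\to(I-G_\Psi)^ke_0$ in $\ell^1$. Hence $[m_{\Psi_i}]_{p'}(l)\to[m_\Psi]_{p'}(l)$ for each $l$, and so $\Psi\in\mathcal K$.

Thus $\Psi$ has a witness $(y,g)$ with $g=\sum_l\chi_{Q_l}S_\Psi z_l$, where the sum is finite and each $z_l$ is finitely supported. Put $g_i=\sum_l\chi_{Q_l}S_{\Psi_i}z_l$. The pairs $(y,g_i)$ have a common size. By Lemma \ref{compact.lem} and dominated convergence, the three quantities in \eqref{witness} for $(\Psi_i,y,g_i)$ tend to those for $(\Psi,y,g)$. So $(y,g_i)$ is a witness for $\Psi_i$ when $i$ is large. This contradiction proves the claim.

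Enlarge $N$ so that $\Phi$ also has a witness of size $N$, and translate back. For every $n\in X$ we obtain a witness $(y_n,g_n)$ for $\Phi$ that is bounded by $N$ and supported in $n+[-N,N]^d$.

\medskip
\emph{Step 3. Adding the witnesses.}
By \eqref{norm} there is $u\in\ell^1$ such that, for all $n,n'\in X$,
\[
[Sy_n]_\infty+|S^*g_n|+|M_1g_n|\le u(\cdot-n),\qquad|\langle Sy_n,g_{n'}\rangle|\le u(n-n').
\]
Choose an integer $D>2N$ with $\sum_{|l|>D/2}u(l)\le1$. Let $Z\ni0$ be a maximal subset of $X$ whose points have mutual distances greater than $D$, and put
\[
Y=\{l\in\Zd\ |\ \dist(l,Z)\le D\}\supset X .
\]
For a nonempty finite set $F\subset Z$ with $|F|$ elements, let $y_F=\sum_{n\in F}y_n$ and $g_F=\sum_{n\in F}g_n$. Then
\begin{gather}
\|S^*g_F\|_p\le2|F|^{1/p},\qquad\|Sy_F\|_{p'}\le2|F|^{1/p'},\label{s1}\\
\|\chi_{\Zd\setminus Y}M_1g_F\|_p\le|F|^{1/p},\qquad\re\langle Sy_F,g_F\rangle\ge(\Theta-1)|F|,\label{s2}\\
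\|y_F\|_2+\|g_F\|_2\le C_1|F|^{1/2},\label{s3}
\end{gather}
where $C_1$ depends only on $N$ and $d$.

To see \eqref{s1}, split $S^*g_n$ and $Sy_n$ into the parts on the sites, respectively cubes, with $|l-n|\le D/2$, and the remainders. The former have disjoint supports and norms less than one. The sum of the remainders is dominated by $(u\chi_{\{|l|>D/2\}})*\chi_F$, whose $\ell^q$ norm is at most $|F|^{1/q}$ for every $q$. The same sequence dominates $M_1g_F$ outside $Y$. The terms of $\langle Sy_F,g_F\rangle$ with $n\ne n'$ add up to at most $|F|$ in absolute value. This proves \eqref{s2}. Finally, \eqref{s3} holds because the witnesses have disjoint supports.

\medskip
\emph{Step 4. From $\ell^2$ to $\ell^p$ on the set $Y$.}
Let $U_L=\{l\in\Zd\ |\ |l|\le L\}$. For each integer $i\ge1$ there is $L_i\ge0$ with
\[
|Z\cap U_{L_i+i+D}|\le2|Z\cap U_{L_i}|,
\]
since otherwise $|Z\cap U_L|$ would grow exponentially in $L$. Put $F_i=Z\cap U_{L_i}$. Then
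\begin{equation}\label{count}
|Y\cap U_{L_i+i}|\le2(2D+1)^d|F_i| .
\end{equation}

Fix $j$. There is $u_j\in\ell^1$, independent of $F$, with $|M_jg_F|\le u_j*\chi_F$. So the $\ell^p$ norm of $M_jg_{F_i}$ outside $U_{L_i+i}$ is at most $|F_i|^{1/p}\sum_{|l|>i}u_j(l)$. On $Y\cap U_{L_i+i}$ its $\ell^p$ norm is at most
\[
|Y\cap U_{L_i+i}|^{1/p-1/2}\,\|M_jg_{F_i}\|_2\le C_2\,j^{-1/2}|F_i|^{1/p},
\]
by \eqref{L2}, \eqref{s3} and \eqref{count}. Here $C_2$ is independent of $i$ and $j$. Consequently
\begin{equation}\label{on}
\limsup_{i\to\infty}|F_i|^{-1/p}\|\chi_YM_jg_{F_i}\|_p\le C_2\,j^{-1/2}.
\end{equation}

\medskip
\emph{Step 5. The contradiction.}
Consider the iterates of the frame algorithm
\[
f_{i,j}=g_{F_i}-(I-SS^*)^{jk}g_{F_i}\in V_p(\Phi),\qquad j\ge0,
\]
and put $\nu_j=\limsup_{i\to\infty}|F_i|^{-1/p}\|f_{i,j}\|_p$. Thus $\nu_0=0$. Since $M_{j+1}g_{F_i}=M_1(g_{F_i}-f_{i,j})$, we have
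\[
S^*f_{i,j+1}=S^*g_{F_i}-\chi_YM_{j+1}g_{F_i}-\chi_{\Zd\setminus Y}M_1g_{F_i}+\chi_{\Zd\setminus Y}M_1f_{i,j}.
\]
Estimate the four terms by \eqref{s1}, \eqref{on}, \eqref{s2} and \eqref{off}, in this order. The $p$-frame inequality then yields
\[
\nu_{j+1}\le C_0\big(3+C_2(j+1)^{-1/2}\big)+\tfrac12\nu_j .
\]
Hence the $\nu_j$ are bounded and $\limsup_{j\to\infty}\nu_j\le6C_0$.

On the other hand, \eqref{L2}, \eqref{s2} and \eqref{s3} give, for $j\ge1$,
\[
\re\langle Sy_{F_i},f_{i,j}\rangle=\re\langle Sy_{F_i},g_{F_i}\rangle-\re\langle y_{F_i},M_jg_{F_i}\rangle\ge\big(\Theta-1-C_1^2j^{-1/2}\big)|F_i| .
\]
By \eqref{s1} the left side is at most $2|F_i|^{1/p'}\|f_{i,j}\|_p$. So $2\nu_j\ge\Theta-1-C_1^2j^{-1/2}$. Letting $j\to\infty$, we arrive at $12C_0\ge\Theta-1=12C_0+1$, which is absurd. Thus $\Phi$ is good, and $\beta_{p'}(\Phi)>0$.
\end{proof}

\section{Reproducing kernel subspaces and sampling}\label{rks.sec}

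In this section, we describe the spaces studied in \cite{ns10} without reference to a kernel or to a fixed family of generators. Let $V$ be a closed subspace of $L^p$, let $h\in\W$ be nonnegative, and let $\mu$ be a modulus as in \eqref{equi}. The set of \emph{pulses of $V$ at $n\in\Zd$} is
\[
\mathcal P_n=\big\{g\in V\ \big|\ |g(x)|\le h(x-n),\ |g(x)-g(y)|\le\mu(|x-y|)\text{ for all }x,y\big\}.
\]

\begin{thm}\label{intrinsic.thm}
Let $1\le p<\infty$. For a closed subspace $V$ of $L^p(\Rd)$ the following are equivalent.
\begin{itemize}
\item[(i)] $V$ is the range of an idempotent integral operator satisfying \eqref{K1} and \eqref{K2}.
\item[(ii)] For some $h$ and $\mu$, every $f\in V$ can be written as $f=\sum_nc(n)g_n$ with $c\in\ell^p$ and $g_n\in\mathcal P_n$.
\item[(iii)] For some $h$, $\mu$ and $C$,
\[
\|f\|_p\le C\Big\|\Big(\sup_{g\in\mathcal P_n}|\langle f,g\rangle|\Big)_{n\in\Zd}\Big\|_p\quad\text{for all }f\in V .
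\]
\item[(iv)] Statement (i) holds with a Hermitian kernel.
\end{itemize}
\end{thm}

Nashed and Sun allow non-Hermitian kernels, and their Theorem A.2 attaches to each kernel two families, each of which is a frame for the span of the other. The next theorem is a converse.

\begin{thm}\label{pair.thm}
Let $\Phi$ and $\Psi$ be localized families and $1\le p\le\infty$. Suppose that $\Psi$ is a $p$-frame for $V_p(\Phi)$ and that $\Phi$ is a $p'$-frame for $V_{p'}(\Psi)$. Then there is an idempotent integral operator $T$ satisfying \eqref{K1} such that
\[
TL^q=V_q(\Phi)\quad\text{and}\quad T^*L^q=V_q(\Psi)\quad\text{for all }1\le q\le\infty .
\]
If both families are equicontinuous, then \eqref{K2} holds too.
\end{thm}

For sampling we obtain the following consequence. A relatively separated set $\Gamma$ is a \emph{stable sampling set} for $V_p(\Phi)$ if $\|f\|_p$ and $\|(f(\gamma))_{\gamma\in\Gamma}\|_p$ are equivalent on $V_p(\Phi)$.

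\begin{cor}\label{sampling.cor}
Let $\Phi$ be localized and equicontinuous, and suppose that one of the conditions of Corollary \ref{ast.cor} holds.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that every relatively separated $\Gamma$ for which the cubes $\gamma+[-\delta/2,\delta/2]^d$, $\gamma\in\Gamma$, cover $\Rd$ is a stable sampling set for all $V_q(\Phi)$, $1\le q\le\infty$.
\item[(ii)] If $\Gamma$ is a stable sampling set for one $V_p(\Phi)$, then there is a localized family $\{\rho_\gamma\}_{\gamma\in\Gamma}$ such that $f=\sum_\gamma f(\gamma)\rho_\gamma$ for all $f\in V_q(\Phi)$ and all $1\le q\le\infty$.
\end{itemize}
\end{cor}

The rest of the section contains the three proofs.

\begin{proof}[Proof of Theorem \ref{intrinsic.thm}]
The implication (iv)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(ii). Fix $\delta$ with $h_\delta\in L^1$. For $|z|\le\delta$ we have $|K(x,y)|\le(h_0+h_\delta)(x+z-y)$. Averaging over $z$ shows that $K$ has an envelope in $\W$. Hence there is a continuous $h\in\W$ with $|K(x,y)|\le h(x-n)$ for $y\in Q_n$.

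Given $f\in V$, put $c=[f]_1\in\ell^p$ and $g_n=T(\chi_{Q_n}f)/c(n)$, with $g_n=0$ if $c(n)=0$. Then $f=\sum_nc(n)g_n$, $g_n\in V$ and $|g_n|\le h(\cdot-n)$. We identify $g_n$ with its representative $Tg_n$. By \eqref{K2}, for every $\delta>0$,
\[
|g_n(x+x')-g_n(x)|\le\|h_\delta\|_1\|h\|_\infty\quad\text{whenever }|x'|\le\delta .
\]
So the $g_n$ have a modulus of continuity that is independent of $n$ and $f$.

For the other two implications we replace the pulses by finitely many per site. Let $\eta>0$. The functions with envelope $h$ and modulus $\mu$ form a totally bounded set in the uniform norm. So there are an integer $J$, independent of $n$, and $\phi_{n,1},\dots,\phi_{n,J}\in\mathcal P_n$ such that each $g\in\mathcal P_n$ satisfies
\begin{equation}\label{net}
[g-\phi_{n,j}]_\infty(l)\le a_\eta(l-n)\quad\text{for some }j\text{ and all }l,
\end{equation}
where $a_\eta(l)=\min(\eta,2\sup_{Q_l}h)$. Note that $\|a_\eta\|_1\to0$ as $\eta\to0$. The family $\Phi=\{\phi_{n,j}\}$ is localized and equicontinuous. Since $V$ is closed and $p<\infty$, we have $V_p(\Phi)\subset V$.

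(ii)$\Rightarrow$(iii). The set
\[
\mathcal B=\Big\{\sum_nc(n)g_n\ \Big|\ \|c\|_p\le1,\ g_n\in\mathcal P_n\Big\}\subset V
\]
is absolutely convex, and its multiples cover $V$. By Baire's theorem its closure contains a ball of $V$ about $0$, of radius $\rho>0$ say. Choose $\eta$ with $\|a_\eta\|_1\le\rho/4$. By \eqref{net}, each $f\in V$ with $\|f\|_p\le\rho$ lies within $\rho/2$ of some $S_\Phi c$ with $\|c\|_p\le1$. Iterating this approximation gives $V=V_p(\Phi)$. By Theorem \ref{closed.thm}, $\Phi$ is a $p$-frame for $V$. This implies (iii), because $\phi_{n,j}\in\mathcal P_n$.

(iii)$\Rightarrow$(iv). By \eqref{net}, $\|f\|_p\le C\|S_\Phi^*f\|_p+C\|a_\eta\|_1\|f\|_p$ on $V$. For small $\eta$, therefore, $\Phi$ is a $p$-frame for $V$, and in particular for $V_p(\Phi)$. Theorem \ref{frame.thm} provides a Hermitian idempotent $T$ with range $V_p(\Phi)$ that satisfies \eqref{K1} and \eqref{K2}. From $TS_\Phi=S_\Phi$ we get $S_\Phi^*T=S_\Phi^*$. So for $f\in V$ the function $f-Tf\in V$ has zero frame coefficients. Hence $f=Tf$, and $V=V_p(\Phi)$.
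\end{proof}

\begin{proof}[Proof of Theorem \ref{pair.thm}]
The matrix $A=S_\Psi^*S_\Phi$ is convolution-dominated. Given $y\in\ell^{p'}$, take $y'$ from Lemma \ref{dual.lem}. The second frame inequality gives $S_\Psi y'=S_\Psi y$. Since $\|y'\|_{p'}\le C_0\|S_\Psi y\|_{p'}$, the space $V_{p'}(\Psi)$ is closed. As $S_\Phi^*$ is bounded below on it, $A^*=S_\Phi^*S_\Psi$ has closed range on $\ell^{p'}$. By Corollary \ref{matrix.cor}, $A^\dag$ is convolution-dominated.

The columns of $I-A^\dag A$ and of $I-AA^\dag$ are summable, and they lie in $\ker A$ and $\ker A^*$ respectively. The two frame inequalities therefore give
\[
S_\Phi A^\dag A=S_\Phi,\qquad S_\Psi AA^\dag=S_\Psi .
\]
Thus $T=S_\Phi A^\dag S_\Psi^*$ satisfies $TS_\Phi=S_\Phi$ and $T^*S_\Psi=S_\Psi$. The assertions now follow from Lemma \ref{kernel.lem}, as in the proof of Theorem \ref{closed.thm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sampling.cor}]
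Part (i) is \cite[Theorem 2.1]{ns10}, applied to the operator in Corollary \ref{ast.cor}(iv). That theorem gives the assertion for any $\delta$ with $\|h_{\delta/2}\|_1<1$.

For (ii), let $A=(\phi_\lambda(\gamma))_{\gamma\in\Gamma,\lambda\in\Lambda}$. Since $V_p(\Phi)$ is closed and $\Gamma$ is stable, $A$ has closed range on $\ell^p$ and has the same null space there as $S$. By Corollary \ref{matrix.cor}, $A^\dag$ is convolution-dominated. From $A(I-A^\dag A)=0$ we get $S=SA^\dag A$, and we take $\rho_\gamma=SA^\dag e_\gamma$.
\end{proof}

\appendix
\section{Auxiliary lemmas and examples}

\subsection{Wiener's lemma and kernels}
We use Wiener's lemma in the following form \cite{ba90,gkw89,sj95}. For a Hilbert space $H$, let $\mathcal C(H)$ be the Banach algebra of matrices $A=(A(m,n))_{m,n\in\Zd}$ whose entries are bounded operators on $H$ and which satisfy
\[
\sum_{k\in\Zd}\sup_n\|A(n+k,n)\|<\infty .
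\]
If $A\in\mathcal C(H)$ is invertible on $\ell^2(\Zd;H)$, then $A^{-1}\in\mathcal C(H)$. For arbitrary $H$ this is the Bochner--Phillips theorem \cite{bp42} applied to the function $\omega\mapsto(\exp(i(m-n)\cdot\omega)A(m,n))_{m,n}$, whose Fourier coefficients are the diagonals of $A$.

\begin{lem}\label{wiener.lem}
Let $0<\sigma\le1$, and let $\mathcal G$ be a set of families that satisfy \eqref{norm} and $\beta_2(\Psi)\ge\sigma$. Then $G_\Psi^\dag$ is convolution-dominated for each $\Psi\in\mathcal G$. Moreover, there are sequences $b_k$ with $\|b_k\|_1\to0$ such that
\[
\big[S_\Psi(I-G_\Psi)^ke_0\big]_\infty\le b_k\quad\text{for all }\Psi\in\mathcal G,\ k\ge1 .
\]
\end{lem}

\begin{proof}
The matrices $G_\Psi$ have the common envelope $a*a$. So $\mathbf G=\bigoplus_{\Psi\in\mathcal G}G_\Psi$ belongs to $\mathcal C(H)$ with $H=\ell^2(\mathcal G)$. Its spectrum as an operator, and hence in $\mathcal C(H)$, lies in $\{0\}\cup[\sigma^2,1]$. By the holomorphic functional calculus, $\mathbf G^\dag$ and the orthogonal projection $\mathbf P=\bigoplus P_\Psi$ onto $\ker\mathbf G$ belong to $\mathcal C(H)$.

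The element $(I-\mathbf G)(I-\mathbf P)$ has spectral radius at most $1-\sigma^2$. Its $k$th power $(I-\mathbf G)^k-\mathbf P$ therefore tends to zero in $\mathcal C(H)$. In other words, the matrices $(I-G_\Psi)^k-P_\Psi$ have a common envelope $d_k$ with $\|d_k\|_1\to0$. Since $S_\Psi P_\Psi=0$, we may take $b_k=a*d_k$.
\end{proof}

\begin{lem}\label{kernel.lem}
Let $\Phi$ and $\Psi$ be localized, and let $E$ be a convolution-dominated matrix with the appropriate index sets.
\begin{itemize}
\item[(i)] If $S_\Phi E$ vanishes on the unit sequences, then it vanishes on $\ell^\infty$.
\item[(ii)] $S_\Phi ES_\Psi^*$ is an integral operator satisfying \eqref{K1}. If both families are equicontinuous, it satisfies \eqref{K2}.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is Fubini's theorem, as all series converge absolutely. In (ii) the kernel is
\[
K(x,y)=\sum_{\lambda,\gamma}\phi_\lambda(x)E(\lambda,\gamma)\overline{\psi_\gamma(y)} .
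\]
On $Q_l\times Q_{l'}$ it is bounded by the value at $l-l'$ of a convolution of three summable sequences. So it has an envelope in $\W$. If $\Phi$ is equicontinuous, then $\sum_\lambda|\phi_\lambda(x)-\phi_\lambda(x')|\to0$ uniformly as $|x-x'|\to0$, by \eqref{loc} and \eqref{equi}. The same holds for $\Psi$. Thus $K$ is uniformly continuous, and \eqref{K2} follows by dominated convergence.
\end{proof}

\subsection{Compactness}
The next lemma supplies the limit families used in Section \ref{frame.sec}.

\begin{lem}\label{compact.lem}
Let $1\le r\le\infty$. For every sequence in $\Omega_r$ there are a subsequence $\Psi_i$ and a family $\Psi\in\Omega_r$ such that, for all $l\in\Zd$ and $y,z\in\ell^1$,
\[
\int_{Q_l}S_{\Psi_i}y\,\overline{S_{\Psi_i}z}\to\int_{Q_l}S_\Psi y\,\overline{S_\Psi z}\quad\text{and}\quad[S_{\Psi_i}y]_r(l)\to[S_\Psi y]_r(l).
\]
\end{lem}

\begin{proof}
For $r=\infty$ use the Arzel\`a--Ascoli theorem and a diagonal argument.

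Let $r<\infty$. For each $l$, a family $\{\psi_n\}\in\Omega_r$ defines a map $x\mapsto(\psi_n(x))_n$ from $Q_l$ to the compact metrizable space
\[
\Delta_l=\prod_{n\in\Zd}\{w\in\mathbb C\ |\ |w|\le a(l-n)\}.
\]
The image of Lebesgue measure under this map is a probability measure on $\Delta_l$. Choose a subsequence along which these measures converge weakly for every $l$. Each Borel probability measure on $\Delta_l$ is the image of Lebesgue measure on $Q_l$ under a Borel map. Such maps for the limit measures define a family $\Psi\in\Omega_r$. Since $(w_n)\mapsto\sum_ny(n)w_n$ is continuous on $\Delta_l$, both limits follow from weak convergence.
\end{proof}

\subsection{Examples}
The following examples show the role of the hypotheses.

\begin{ex}\label{endpoint.ex}
Equicontinuity cannot be omitted at the endpoints. Take a nonzero continuous $\varphi$ supported in $(0,1)^d$, and put $\phi_n(x)=\varphi(2^{|n|}(x-n))$ for $n\in\Zd$. This family is localized. Since $\|Sc\|_\infty=\|\varphi\|_\infty\|c\|_\infty$, the space $V_\infty(\Phi)$ is closed. Both $\|Sc\|_1$ and $\|S^*Sc\|_1$ are constant multiples of $\sum_n2^{-d|n|}|c(n)|$, so $\Phi$ is a $1$-frame for $V_1(\Phi)$. But $V_2(\Phi)$ is not closed, because $S$ is injective and $\|\phi_n\|_2\to0$.
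\end{ex}

\begin{ex}
One cannot replace $V_p(\Phi)$ by its closure. Let $d=1$, and let $\Phi$ consist of the integer shifts of a Schwartz function whose Fourier transform is nonzero exactly on a short open interval. The closure of $V_2(\Phi)$ is a Paley--Wiener space. The kernel of the orthogonal projection onto it is not integrable. By Theorem \ref{intrinsic.thm}, this space is not the range of any idempotent operator satisfying \eqref{K1} and \eqref{K2}.
\end{ex}

\begin{ex}
The common envelope cannot be replaced by uniform bounds on row and column sums. Tessera \cite{te09} gives a matrix with such bounds that is invertible on $\ell^2$ and not on $\ell^1$. It has closed range on $\ell^2$, but its Moore--Penrose inverse is unbounded on $\ell^1$.
\end{ex}

\end{document}
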